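# THE WORST-CASE ORDER OF DISCRETE APPROXIMATIONS OF A CONTROLLED SWEEPING PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the accuracy of explicit Euler approximations in optimal control of the sweeping process whose moving set is a controlled polyhedron with $m$ facets. Suppose that the costs are Lipschitzian and convex in the velocities, and that a $W^{1,2}$ local minimizer has positively linearly independent active normals. We prove that the optimal values of the $k$-step problems, localized near this minimizer, converge at the rate $O(k^{-1/(m+2)})$. The main result shows that the deterioration with $m$ cannot be avoided. For each large $m$ and each $\theta>1/d$, where $d=m-O(\log m)$, we construct such a problem in $\mathbb R^m$ whose error is at least $ck^{-\theta}$ on every mesh with $k$ steps. Its costs are convex, and it has a Lipschitzian optimal solution with constant orthonormal normals. Hence the worst-case order of the method is $(1+o(1))/m$. The same lower bound holds for exact sweeping trajectories that change their set of active facets at fewer than $k$ instants.

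**Key words:** optimal control, sweeping process, controlled polyhedra, discrete approximations, order of convergence, lower bounds.

**AMS subject classifications:** 49M25, 49J53, 34A60, 65L70.

## 1 Introduction

Moreau's *sweeping process* [11] describes a point that is pushed by a moving convex set. Colombo, Henrion, Hoang and Mordukhovich [5] took this set to be a polyhedron
$$C(u,b):=\{x\in\mathbb R^n\mid \langle u_i,x\rangle\le b_i,\ i=1,\dots,m\}$$
and treated its normals and right-hand sides as controls. With $z=(x,u,b)$ and the time interval $[0,1]$, their problem $(P)$ is to minimize
$$J[z]:=\varphi(x(1))+\int_0^1\ell\big(t,z(t),\dot z(t)\big)\,dt \tag{1.1}$$
over absolutely continuous arcs satisfying
$$\dot x(t)\in-N\big(x(t);C(u(t),b(t))\big)\ \text{ a.e.},\qquad \|u_i(t)\|=1,\qquad z(0)=z_0. \tag{1.2}$$
We fix the whole initial triple $z_0$, as in the approximation theorem [5, Theorem 3.1].

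Following the method of [10], the authors of [5] discretize (1.2) by the explicit Euler scheme. Consider a mesh $0=t_0<\dots<t_k=1$ with steps $h_j$. We call $z_0,\dots,z_k$ an *Euler process* if $\|u_{ji}\|=1$ and $x_j\in C(u_j,b_j)$ at all nodes, and
$$x_{j+1}\in x_j-h_jN\big(x_j;C(u_j,b_j)\big),\qquad j=0,\dots,k-1.$$
Its cost is
$$J_k[z]:=\varphi(x_k)+\sum_{j=0}^{k-1}h_j\,\ell\Big(t_j,z_j,\frac{z_{j+1}-z_j}{h_j}\Big). \tag{1.3}$$
It is shown in [5] that feasible solutions with $x\in W^{2,\infty}$ are strong $W^{1,2}$ limits of Euler processes. This leads there to a convergence theorem for localized and penalized discrete problems, whose solutions are then proposed as suboptimal solutions to $(P)$. Convergence under other assumptions and for more general models was obtained in [4, 6, 8].

We ask how many steps a prescribed accuracy requires. To our knowledge, these papers give no order of convergence for the optimal values. In neighboring settings the known orders do not depend on the dimension. Time stepping for an uncontrolled sweeping process converges with order $1/2$ [2, 11]. Euler's method for state-constrained differential inclusions and control problems has order one under suitable regularity assumptions [1, 3, 7].

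Problem $(P)$ behaves differently. For Lipschitzian costs that are convex in the velocities, under the constraint qualification of [5], and with no restriction on $n$, we prove that the worst-case order $\theta_m$ satisfies
$$\frac1{m+2}\le\theta_m\le\frac1{m-O(\log m)}. \tag{1.4}$$
For instance, $\theta_{10}\le1/3$ and $1/102\le\theta_{100}\le1/81$. Adapting the mesh does not help.

The construction uses the dependence of $\ell$ on $\dot x$. If the normals are the coordinate vectors, then $\dot x_i$ can be nonzero only when the $i$th facet is active. The cost can therefore make an operation conditional on the vanishing of the distance to that facet. These distances act like the counters with zero tests of Minsky's machines [9], and we arrange them in nested loops. A single loop resembles the spirals of fluid queueing networks [13], and the loss in the exponent at each level recalls the scaling laws for higher-order laminates [12]. No result of these works is used. The main difficulties are that convexity allows all permitted operations to be mixed in one step, and that (1.4) leaves room for essentially one facet per loop.

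Section 2 proves the upper error estimate. Section 3 studies the nested loops as a system in an orthant, and Section 4 embeds them into $(P)$. Section 5 describes what remains open.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the sum norm, $a_+:=\max\{a,0\}$, and $\Delta z_j:=z_{j+1}-z_j$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $k$, on the mesh, or on the process being estimated.

## 2 Upper Estimates of the Discretization Error

Define the *slacks* $s_i(z):=b_i-\langle u_i,x\rangle$, and call the facet $i$ *active* if $s_i=0$. The inclusion in (1.2) means that $s(z(t))\ge0$ and that, for some measurable $\lambda$,
$$\dot x=-\sum_{i=1}^m\lambda_iu_i,\qquad\lambda_i\ge0,\qquad\lambda_is_i=0\quad\text{a.e.} \tag{2.1}$$
We identify Euler processes with their piecewise linear extensions. Given a feasible arc $\bar z$, put $\varrho(z):=\|\dot z-\dot{\bar z}\|_{L^2}$. This quantity dominates the uniform distance to $\bar z$, since the initial points agree. Our assumptions are as follows.

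**(H1)** The functions $\varphi$ and $\ell$ are Lipschitz continuous, and $\ell(t,z,\cdot)$ is convex.

**(H2)** The feasible arc $\bar z\in W^{1,2}$ is an intermediate local minimizer, i.e., $J[\bar z]\le J[z]$ for all feasible $z$ with $\varrho(z)$ sufficiently small. For each $t$, the normals $\bar u_i(t)$ of the active facets are positively linearly independent.

For a fixed $\rho>0$, let $V_k$ be the infimum of $J_k[z]$ over Euler processes on the uniform mesh with $\varrho(z)\le\rho$. We say that a feasible arc has *at most $k$ phases* if $[0,1]$ splits into at most $k$ intervals such that the set of active facets is constant in the interior of each. Let $W_k$ be the infimum of $J$ over such arcs.

**Lemma 2.1 (partitions adapted to several sets).** *Let $Z_1,\dots,Z_m\subset\mathbb R$ be finite, and define the defect of an interval $I$ by*
$$\operatorname{def}(I):=\sum_{i:\,Z_i\cap I\ne\emptyset}\big(|I|-\operatorname{diam}(Z_i\cap I)\big).$$
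*For each $q\in\mathbb N$, the interval $[0,L]$ splits into at most $3q^m$ disjoint, possibly degenerate, intervals of length at most $L/q$ whose total defect is at most $2m^2L/q$.*

**Proof.** We claim that an interval $I$ meeting at most $r\ge1$ of the sets splits into at most $3q^{r-1}$ intervals with total defect at most $2m(r-1)|I|/q$. For $r=1$, take the convex hull of $Z_i\cap I$ and the remaining pieces.

Suppose that $I$ is nondegenerate and meets exactly $r>1$ sets. Cut it into $q$ equal parts. If some parts meet all $r$ sets, merge everything from the first such part to the last one. The merged interval has defect at most $2m|I|/q$. Each of the other parts meets at most $r-1$ sets, so the claim follows by induction.

Now apply the claim with $r=m$ to each of $q$ equal parts of $[0,L]$. △

The next proposition passes between continuous and discrete time in both directions. It requires no second derivatives.

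**Proposition 2.2 (approximation with a cost estimate).** *Assume* (H1) *and* (H2)*, and put $q:=\lceil k^{1/(m+2)}\rceil$. There are $\rho_0>0$ and $\varepsilon_k\to0$ such that the following holds for all large $k$. Let $z$ be either a feasible arc or an Euler process on the uniform $k$-step mesh, with $\varrho(z)\le\rho_0$. Then there exist an Euler process $z'$ on this mesh and a feasible arc $z''$ with at most $3q^m$ phases such that*
$$J[y]\le J[z]+C/q,\qquad\varrho(y)\le C\varrho(z)+\varepsilon_k\qquad\text{for }y=z',z''. \tag{2.2}$$

**Proof.** *Step 1: Multipliers.* By compactness and positive linear independence, there is $\rho_0>0$ with the following property. At every point within distance $\rho_0$ of $\bar z([0,1])$, the conditions $\lambda\ge0$ and $\lambda_is_i=0$ imply $\|\lambda\|\le C\|\sum_i\lambda_iu_i\|$.

Let $C_0\ge1$ be a Lipschitz constant of the slacks on a ball containing all these points, and set
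$$a_j:=C_0\int_{t_j}^{t_{j+1}}(1+\|\dot z\|)\,dt,\qquad\sigma_j:=a_0+\dots+a_{j-1}.$$
Then $\sigma_k\le C$ and $\sum_ja_j^2\le C/k\le Cq^{-m-2}$.

Write $z_j:=z(t_j)$ and $s_{ji}:=s_i(z_j)$. If $z$ is feasible, let $\lambda_j$ be the integral over $[t_j,t_{j+1}]$ of the multiplier in (2.1). If $z$ is an Euler process, choose $\lambda_j\ge0$, supported on the active facets, with $\Delta x_j=-\sum_i\lambda_{ji}u_{ji}$. In both cases
$$\begin{gathered}\|\lambda_j\|\le Ca_j,\qquad\Big\|\Delta x_j+\sum_i\lambda_{ji}u_{ji}\Big\|\le Ca_j^2,\\ |\Delta s_{ji}|\le a_j,\qquad\lambda_{ji}>0\ \Longrightarrow\ s_{ji}\le a_j.\end{gathered} \tag{2.3}$$

*Step 2: Blocks.* Apply Lemma 2.1 to $[0,\sigma_k]$ and the sets $Z_i:=\{\sigma_j\mid\lambda_{ji}>0\}$. For an interval $I$ of the partition, the set
$$B:=\{j<k\mid\sigma_j\in I\}=\{j_-,\dots,j_+-1\}$$
is called a *block* if it is nonempty, and $j_\pm$ are its *knots*. Put
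$$\lambda_B:=\sum_{j\in B}\lambda_j,\qquad\tau_B:=t_{j_+}-t_{j_-},\qquad a_B:=\sigma_{j_+}-\sigma_{j_-}.$$
We have $\tau_B\le a_B\le|I|+a_{j_+-1}\le C/q$.

If $\lambda_{Bi}>0$, call both knots of $B$ *$i$-marked*. Using (2.3) at the first and last $j\in B$ with $\lambda_{ji}>0$, we get
$$s_{j_-i}+s_{j_+i}\le|I|-\operatorname{diam}(Z_i\cap I)+3\max_{j\in B}a_j.$$
Summation and the Cauchy–Schwarz inequality give
$$\sum_{j\ i\text{-marked}}s_{ji}\le\frac Cq+C\Big(q^m\sum_ja_j^2\Big)^{1/2}\le\frac Cq. \tag{2.4}$$

*Step 3: Restoring contact.* Define
$$g_i(\sigma):=\max_{j\ i\text{-marked}}\big(s_{ji}-|\sigma-\sigma_j|\big)_+,$$
with $g_i=0$ if no knot is $i$-marked. This function is 1-Lipschitzian, and its total variation is at most $C/q$ by (2.4). By (2.3) we have $g_i(\sigma_j)\le s_{ji}$, with equality at the $i$-marked knots. Since $\sigma_j\ge s_{0i}-s_{ji}$, we also have
$$g_i(0)\le\min\{s_{0i},(C/q-s_{0i})_+\},$$
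and so $g_i(0)=0$ for large $k$.

Let $\tilde s_i(t)$ interpolate linearly the values $s_{ji}-g_i(\sigma_j)$ at the knot times $t_j$. Let $\hat z$ interpolate $z$ at the same times. On the time interval of the block $B$ put
$$\tilde\lambda:=\lambda_B/\tau_B,\qquad\tilde u_i:=\hat u_i/\|\hat u_i\|.$$
Then $\tilde s\ge0$ and $\tilde\lambda_i\tilde s_i=0$ on this closed interval. Define $z''$ by
$$u'':=\tilde u,\qquad\dot x'':=-\sum_i\tilde\lambda_i\tilde u_i,\quad x''(0):=x_0,\qquad b_i'':=\tilde s_i+\langle\tilde u_i,x''\rangle.$$
Define $z'$ by the same formulas at the nodes, with $\Delta x'_j:=-k^{-1}\sum_i\tilde\lambda_i\tilde u_i(t_j)$ for $j\in B$. Then $z'$ is an Euler process and $z''$ is feasible. The slacks of $z''$ are affine and nonnegative on each block, so $z''$ has at most $3q^m$ phases.

*Step 4: Estimates.* Let $y$ be $z'$ or $z''$, and let $\omega$ be the step function equal to $a_B/\tau_B$ on the block $B$. At the fraction $\vartheta$ of this block,
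$$\|\hat u_i\|^2=1-\vartheta(1-\vartheta)\|u_{j_+i}-u_{j_-i}\|^2.$$
Moreover, (2.3) gives $x_{j_+}-x_{j_-}=-\sum_i\lambda_{Bi}u_{j_-i}+O(a_B^2)$. Hence the $u$- and $x$-velocities of $y$ differ from those of $\hat z$ by at most $C\omega/q$. In particular, these components of $y$ and $\hat z$ are uniformly within $C/q$ of each other.

Now compare the product rule for the $b$-component of $y$, in discrete form if $y=z'$, with the identity
$$\dot{\hat b}_i=\frac{s_{j_+i}-s_{j_-i}}{\tau_B}+\langle\dot{\hat u}_i,x_{j_+}\rangle+\langle u_{j_-i},\dot{\hat x}\rangle.$$
On the block $B$ this yields
$$R:=\|\dot y-\dot{\hat z}\|\le\frac{C\omega}q+\frac{\|g(\sigma_{j_+})-g(\sigma_{j_-})\|}{\tau_B}.$$
Thus $\int_0^1R\,dt\le C/q$ and $R\le C\omega$. It follows from (H1) that $J[y]\le J[\hat z]+C/q$. Freezing $(t,z)$ at the left knot of each block and applying Jensen's inequality gives $J[\hat z]\le J[z]+C/q$. This proves the first estimate in (2.2).

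Averaging over blocks is nonexpansive in $L^2$. On each fixed function it converges to the identity, uniformly over partitions with mesh size at most $C/q$. With $\bar\omega:=C_0(1+\|\dot{\bar z}\|)$ we therefore have
$$\varrho(\hat z)\le\varrho(z)+o(1),\qquad\|\omega-\bar\omega\|_{L^2}\le C_0\varrho(z)+o(1),$$
uniformly in $z$. Finally, $R\le\min\{R,C\bar\omega\}+C|\omega-\bar\omega|$, and
$$\int_0^1\min\{R,C\bar\omega\}^2dt\le Cq^{-1/2}+C\int_{\{\bar\omega>\sqrt q\}}\bar\omega^2\,dt\to0.$$
The second estimate in (2.2) follows. △

**Theorem 2.3 (upper error estimates).** *Assume* (H1) *and* (H2)*, and let $\rho>0$ be sufficiently small. Then for all large $k$ we have*
$$|V_k-J[\bar z]|\le Ck^{-1/(m+2)},\qquad W_k\le J[\bar z]+Ck^{-1/m}.$$

**Proof.** For Euler processes on the uniform mesh with bounded $\varrho$, the costs $J$ and $J_k$ differ by $O(1/k)$. Proposition 2.2 with $z=\bar z$ therefore gives $V_k\le J[\bar z]+C/q$.

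Conversely, let $z$ be an Euler process with $\varrho(z)\le\rho$. If $\rho$ is small and $k$ is large, the corresponding arc $z''$ lies in the neighborhood where $\bar z$ is optimal. Hence $J[\bar z]\le J[z'']\le J_k[z]+C/q$.

To estimate $W_k$, take the largest $q$ with $3q^m\le k$ and apply the proposition to $\bar z$ on the mesh with $q^{m+2}$ steps. △

## 3 Nested Loops in an Orthant

Fix integers $\nu\ge1$ and $1\le d\le\binom{\nu}{\lceil\nu/2\rceil}$. Choose distinct sets $A_1,\dots,A_d\subset\{1,\dots,\nu\}$ of cardinality $\lceil\nu/2\rceil$, so that none contains another. Denote their indicator vectors by $\chi_l$, and put
$$\kappa:=\frac1{4\nu(\nu+1)},\qquad\bar\delta:=\frac{\kappa^{d-1}}{2d}.$$
The constants in this section depend only on $d$ and $\nu$.

A *state* is a vector $s=(p,\xi,\eta)\in\mathbb R_+^d\times\mathbb R_+^\nu\times\mathbb R_+^\nu$. Think of $p_l$ as the mass stored at level $l$. It travels around the loop $p_l\to\xi\to\eta\to p_l$, where the registers $\xi,\eta$ are shared by all levels. A small fraction leaks on the last leg, and part of the leak feeds level $l+1$.

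Formally, for amounts $\mu=(\alpha,\beta,\gamma)\in\mathbb R_+^{3d}$ and leaks $f\in\mathbb R_+^d$, let $\Psi(\mu,f)$ be the increment with components
$$\Psi_l:=\gamma_l-\alpha_l-f_l+\kappa f_{l-1},\qquad\Psi_\xi:=\sum_l(\alpha_l-\beta_l)\chi_l,\qquad\Psi_\eta:=\sum_l(\beta_l-\gamma_l)\chi_l,$$
where $l=1,\dots,d$ and $f_0:=0$. We say that $\mu$ is *admissible at $s$* if the following hold for every $l$:

(a) $\alpha_l+\beta_l+\gamma_l>0$ implies that $\xi$ and $\eta$ vanish off $A_l$;

(b) $\alpha_l>0$ implies that $\eta=0$ and $p_{l'}=0$ for all $l'>l$;

(c) $\beta_l>0$ implies that $p_l=0$;

(d) $\gamma_l>0$ implies that $\xi=0$.

**Definition 3.1 (steps).** *Let $0<\delta\le1/2$ and $e\ge0$. A pair of states $s,s^+$, together with $(\mu,f)$, is a $\delta$-STEP WITH ERROR $e$ if $\mu$ is admissible at $s$ and*
$$\delta\gamma/2\le f\le\delta\gamma,\qquad\|s^+-s-\Psi(\mu,f)\|_1\le e.$$

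A step may mix operations of many levels, and the vectors $\chi_l$ are in general linearly dependent. We first show that such mixing achieves nothing beyond the error $e$.

Associate with $s$ the *reduced state* $y:=(p,\zeta)$, where $\zeta:=\xi+\eta$, and put $w_l(y):=\min_{i\in A_l}\zeta_i$. A *$\delta$-move* $y\to y'$ is one of the following operations; coordinates that are not mentioned stay unchanged.

- *Rest:* $y'=y$.
- *Loading level $l$*, allowed if $\zeta$ vanishes off $A_l$ and $p_{l'}=0$ for $l'>l$: for some $0\le\tau\le p_l$,
$$p_l'=p_l-\tau,\qquad\zeta'=\zeta+\tau\chi_l.$$
- *Unloading level $l$*, allowed if $\zeta$ vanishes off $A_l$: for some $0\le\tau\le w_l(y)$ and $0\le g\le\delta\tau$,
$$\zeta'=\zeta-\tau\chi_l,\qquad p_l'=p_l+\tau-g,\qquad p'_{l+1}=p_{l+1}+\kappa g\ \text{ if }l<d.$$

The *output* $o$ of a move is $g$ if the move unloads level $d$, and zero otherwise.

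**Lemma 3.2 (reduction of steps to moves).** *For every $\delta$-step with error $e$ there is a $\delta$-move $y\to y'$ such that*
$$\|y^+-y'\|+|f_d-o|\le Ce.$$

**Proof.** *Case 1: $w_l(y)>0$ for some $l$.* Since $A_l$ is contained in no other set $A_{l'}$, condition (a) forces the amounts of all other levels to vanish. Since $\zeta\ne0$, conditions (b) and (d) give $\alpha_l\gamma_l=0$. The amount $\beta_l$ does not affect the reduced state.

If $\alpha_l>0$, then $p_l^+\ge0$ gives $\alpha_l\le p_l+e$, and we load with $\tau:=\min\{\alpha_l,p_l\}$. If $\gamma_l>0$, then $\zeta^+\ge0$ gives $\gamma_l\le w_l+e$, and we unload with $\tau:=\min\{\gamma_l,w_l\}$ and $g:=f_l\tau/\gamma_l$. Otherwise we rest.

*Case 2: $w_l(y)=0$ for all $l$.* Let $r$ be the largest index with $p_r>0$. If $p=0$, put $r:=0$ and $\alpha_0=\beta_0=\gamma_0:=0$. Write $\sum'$ for summation over the levels $l\ne r$, and let $F:=\sum_lf_l$. We claim that $F\le Ce$.

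By (c) we have $\beta_r=0$. By (b), each $l\ne r$ satisfies $\alpha_l=0$ or $p_l=0$. In either case
$$\Psi_l\ge-e\qquad(l\ne r). \tag{3.1}$$
Let $H$ be the complement of $A_r$ if $\alpha_r>0$, and the zero set of $\zeta$ otherwise. Then $\zeta$ vanishes on $H$, the amount $\alpha_r$ contributes nothing to the coordinates in $H$, and
$$1\le n_l:=|H\cap A_l|\le\nu\qquad(l\ne r).$$
Summing the inequalities $\zeta_i^+\ge0$ and $\xi_i^+\ge0$ over $i\in H$ gives
$$\sum\nolimits'n_l(\gamma_l-\alpha_l)\le e,\qquad\sum\nolimits'\beta_l\le\nu\sum\nolimits'\alpha_l+e. \tag{3.2}$$
Substitute $\gamma_l-\alpha_l=\Psi_l+f_l-\kappa f_{l-1}$ into the first inequality. By (3.1) we have $n_l\Psi_l\ge|\Psi_l|-(\nu+1)e$, and so
$$\sum\nolimits'\big(|\Psi_l|+f_l\big)\le\kappa\nu F+Ce. \tag{3.3}$$

It remains to bound $f_r$. If $r\ge1$, pick $i\in A_r$ with $\zeta_i=0$. Then $\eta_i^+\ge0$ and $\beta_r=0$ give $\gamma_r\le\sum'\beta_l+e$, which is also true for $r=0$. By (3.1), $\alpha_l\le\gamma_l+\kappa f_{l-1}+e$ for $l\ne r$. The second inequality in (3.2) now yields
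$$\gamma_r\le\nu\sum\nolimits'\gamma_l+\kappa\nu F+Ce.$$
Multiplying by $\delta$ and using $\delta\gamma_l\le2f_l$, we get
$$f_r\le2\nu\sum\nolimits'f_l+\kappa\nu F+Ce.$$
Together with (3.3), this gives $F\le2\kappa\nu(\nu+1)F+Ce=F/2+Ce$ and proves the claim.

It now follows from (3.3) that $|\Psi_l|+|\gamma_l-\alpha_l|\le Ce$ for $l\ne r$. If $r=0$, we rest. Otherwise, up to an error $Ce$, the step subtracts $\tau_0:=\alpha_r-\gamma_r$ from $p_r$ and adds $\tau_0\chi_r$ to $\zeta$.

If $\tau_0>0$, then $\alpha_r>0$ and $\tau_0\le p_r+Ce$, so we may load level $r$ with $\tau:=\min\{\tau_0,p_r\}$. If $\tau_0\le0$, then $\zeta_i^+\ge0$ at the index $i$ chosen above gives $\tau_0\ge-Ce$, and we rest. △

Next we bound the output of a move. For $0<\delta\le1/2$ define
$$S_l(y):=\sum_{l'=l}^d\kappa^{d-l'}\big(p_{l'}+w_{l'}(y)\big),\qquad G_\delta(y):=\sum_{l=1}^{d-1}\big(S_{l+1}(y)-\delta p_l\big)_+.$$
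These functions are nonnegative and Lipschitzian, uniformly in $\delta$. The function $G_\delta$ measures the failure of the mass to decrease by a factor of order $\delta$ from each level to the next.

**Lemma 3.3 (output of a single move).** *Every $\delta$-move satisfies*
$$S_1(y')=S_1(y)-o,\qquad o\le S_1(y)/2,\qquad G_\delta(y')\le G_\delta(y), \tag{3.4}$$
*and, with a constant $C_1$ independent of $\delta$,*
$$o\le G_\delta(y)-G_\delta(y')+C_1\delta^dS_1(y). \tag{3.5}$$

**Proof.** When level $l$ is loaded or unloaded, $w_l$ changes by $\pm\tau$, while all other $w_{l'}$ vanish before and after the move.

Loading therefore preserves $S_1,\dots,S_d$. It could affect only the $l$th term of $G_\delta$, and this term remains zero because $S_{l+1}=0$.

Unloading a level $l<d$ increases $S_{l+1}$ by $\kappa^{d-l}g\le\delta\tau/2$ and preserves the other sums. It increases $p_l$ by at least $\tau/2$ and decreases no component of $p$. Hence $G_\delta$ does not increase.

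Unloading level $d$ decreases each of $S_1,\dots,S_d$ by $o\le\delta w_d\le S_1(y)/2$ and preserves $p_1,\dots,p_{d-1}$. This completes the proof of (3.4).

Only the last case matters for (3.5). If some term of $G_\delta(y')$ is positive, that term has decreased by exactly $o$, and (3.5) follows. Otherwise
$$S_{l+1}(y')\le\delta p_l'\le\delta\kappa^{-d}S_l(y')\qquad\text{for all }l<d.$$
Consequently $o\le\delta\tau\le2\delta p_d'\le2\delta S_d(y')\le C_1\delta^dS_1(y)$. △

**Proposition 3.4 (many steps are needed to remove the mass).** *There is $c_0\in(0,\bar\delta)$ with the following property. Let $s^0,\dots,s^K$ be states, where $K\le k$ and $p_1$ is the only nonzero coordinate of $s^0$. Suppose that each pair $s^j,s^{j+1}$ is a $\delta_j$-step with leaks $f^j$ and error $e_j$, where $\delta_j\le\bar\delta$. Put*
$$E:=\sum_{j<K}e_j,\qquad X_j:=S_1(y^0)-\sum_{i<j}f_d^i.$$
*If $1\le j_*\le K$ and $\delta_j\le c_0k^{-1/d}$ for $j_*\le j<K$, then*
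$$X_j\le C\big(E+|X_K|\big)\qquad\text{for all }j\ge j_*-1.$$

**Proof.** Apply Lemma 3.2 to each step. All the resulting moves are $\bar\delta$-moves, and $G_{\bar\delta}(y^0)=0$. Thus (3.4) gives
$$|X_j-S_1(y^j)|\le CE,\qquad G_{\bar\delta}(y^j)\le CE.$$
For $d\ge2$, the second inequality and the choice of $\bar\delta$ imply $S_2(y^j)\le S_1(y^j)/(2d)+CE$. Put $\delta:=c_0k^{-1/d}$ and $X:=X_{j_*}$. Since $G_\delta\le dS_2$, we get
$$G_\delta(y^{j_*})\le X/2+CE.$$
This also holds for $d=1$, when $G_\delta=0$.

From the index $j_*$ on, all the moves are $\delta$-moves. Moreover, $0\le S_1(y^j)\le X+CE$ for these indices because $X_j$ is nonincreasing. Summing (3.5) yields
$$X-X_K\le X/2+C_1c_0^d(X+CE)+CE.$$
Choose $c_0$ so that $C_1c_0^d\le1/4$. Then $X\le4|X_K|+CE$.

Finally, (3.4) gives $X_{j_*-1}\le X+X_{j_*-1}/2+CE$. The conclusion follows from the monotonicity of $X_j$. △

## 4 Lower Estimates for the Sweeping Control Problem

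Keep the notation of Section 3, put $n=m:=d+2\nu+1$, and fix $N\in\mathbb N$. The first $m-1$ slacks will form the state $(p,\xi,\eta)$, and $x_m$ will record the remaining weighted mass. Set
$$\bar p:=\frac{2^{-N}\bar\delta}{12},\qquad X_0:=\kappa^{d-1}\bar p,\qquad s^0:=(\bar p,0,\dots,0),$$
$$\delta(t):=\bar\delta(1-t)^N,\qquad\psi(t):=2^{-N-2}X_0(1-t)^{N+1}.$$
The initial normals are the coordinate vectors, $x_0:=(0,\dots,0,X_0)$, and $b_0:=(s^0,X_0)$.

For $i<m$, let $\Lambda_i(\mu)$ be the sum of those components of $\mu$ whose positivity requires $s_i=0$ in (a)–(d). Thus
$$\mu\text{ is admissible at }s\iff\Lambda_i(\mu)s_i=0\ \text{ for all }i<m. \tag{4.1}$$
Define the velocity $v(t,\mu)=(v^x,0,v^b)$, which is linear in $\mu$, by
$$v^x:=-\big(\Lambda(\mu),\,\delta(t)\gamma_d\big),\qquad v^b:=v^x+\big(\Psi(\mu,\delta(t)\gamma),\,0\big).$$
Let $M:=\{\mu\ge0\mid\|\mu\|_1\le1\}$ and $Q(t):=v(t,M)$. The costs are
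$$\varphi(x):=|x_m|,\qquad\ell(t,z,v):=\operatorname{dist}\big(v;Q(t)\big)+\big(\psi(t)-x_m\big)_+. \tag{4.2}$$
The polytope $Q(t)$ is Lipschitzian in $t$. Hence these costs are nonnegative and Lipschitzian, and both $\varphi$ and $\ell(t,\cdot,\cdot)$ are convex.

**Proposition 4.1 (a Lipschitzian optimal solution).** *Problem $(P)$ with these data has a Lipschitzian feasible solution $\bar z$ with constant orthonormal normals and $J[\bar z]=0$.*

**Proof.** It suffices to find a measurable $\mu(t)\in M$ such that the solution of
$$\dot s=\Psi(\mu,\delta\gamma),\qquad\dot X=-\delta\gamma_d,\qquad(s,X)(0)=(s^0,X_0)$$
satisfies $s\ge0$, $X\ge\psi$ and $X(1)=0$, with $\mu(t)$ admissible at $s(t)$ a.e. Indeed, the arc with velocity $v(t,\mu(t))$ then has slacks $(s,0)$ and last coordinate $x_m=X$. It is feasible by (2.1) and (4.1), and its cost is zero.

Suppose first that $\delta(\cdot)$ is replaced by a continuous function on $[0,\infty)$ with values in $[\delta_-,1/2]$, where $\delta_->0$. We define a *cycle of level $l$* by downward induction on $l$. It starts from a state with $p_l=P>0$, $\xi=\eta=0$ and $p_{l'}=0$ for $l'>l$.

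Use $\alpha_l=1$, then $\beta_l=1$, then $\gamma_l=1$, each for time $P$ and with all other amounts zero. These operations are admissible. They leave $\xi=\eta=0$ and $p_l=P-g$, where $\delta_-P\le g\le P/2$. For $l=d$ the cycle is now complete. For $l<d$ we have $p_{l+1}=\kappa g$, and we complete the cycle by running infinitely many cycles of level $l+1$.

By induction, the whole cycle has the following properties:

- it lasts at most $6g/\delta_-$;
- it lowers $X$ by $\kappa^{d-l}g$;
- it ends with $\xi=\eta=0$ and $p_{l'}=0$ for $l'>l$.

Indeed, the first three operations last $3P\le3g/\delta_-$, and they lower $X$ by $g$ if $l=d$. For $l<d$, the inner cycles reduce $p_{l+1}$ geometrically to zero, last at most $6\kappa g/\delta_-$ in total, and lower $X$ by $\kappa^{d-l-1}\kappa g$. The trajectory extends continuously to their accumulation time because its velocity is bounded.

Return to the given $\delta(\cdot)$ and put $P_i:=\bar p\,2^{-i(N+1)}$ for $i\ge0$. Suppose that at time $1-2^{-i}$ the only nonzero coordinate of $s$ is $p_1\in(P_i/2,P_i]$ and that $X=\kappa^{d-1}p_1$. This is true for $i=0$.

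Freeze $\delta$ after time $1-2^{-i-1}$ at its value $\delta_-:=\bar\delta\,2^{-(i+1)N}$. Run cycles of level one until a cycle ends with $p_1\le P_{i+1}$. At that moment $p_1>P_{i+1}/2$, and the elapsed time is at most
$$6P_i/\delta_-=2^{-i-1}.$$
The frozen part of $\delta$ is therefore never used. Put $\mu=0$ until time $1-2^{-i-1}$, and repeat.

On the $i$th time interval we have $X(t)\ge\kappa^{d-1}P_{i+1}/2\ge\psi(t)$. Also $X(t)\to0$ as $t\to1$, which completes the proof. △

We are ready to prove the main result.

**Theorem 4.2 (lower error estimates).** *Let $\nu\ge1$, $1\le d\le\binom{\nu}{\lceil\nu/2\rceil}$, $n=m=d+2\nu+1$ and $\theta>1/d$. Choose $N$ with $(N+2)/(Nd)\le\theta$. Then problem $(P)$ with the costs* (4.2) *and the global minimizer $\bar z$ from Proposition* 4.1 *satisfy* (H1) *and* (H2)*. Moreover, there is $c>0$ such that the following hold for all $k$.*

(i) *Every Euler process $z$ on any mesh with $k$ steps satisfies $J_k[z]\ge J[\bar z]+ck^{-\theta}$.*

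(ii) *Every feasible arc $z$ with at most $k$ phases satisfies $J[z]\ge J[\bar z]+ck^{-\theta}$.*

**Proof.** Only (i) and (ii) remain to be verified. Recall that $J[\bar z]=0$.

(i) We may assume that $J_k[z]\le1/2$. Choose $\tilde\mu_j\in h_jM$ such that
$$D_j:=\|\Delta z_j-v(t_j,\tilde\mu_j)\|=h_j\operatorname{dist}\big(\Delta z_j/h_j;Q(t_j)\big),$$
and put $D:=\sum_jD_j\le J_k[z]$. Then
$$\|\Delta u_j\|\le D_j,\qquad\|u_j-u_0\|\le D,\qquad\|\Delta x_j\|\le Ch_j+D_j,\qquad\|x_j\|\le C.$$

Write $\Delta x_j=-\sum_i\lambda_{ji}u_{ji}$, where $\lambda_j$ is supported on the active facets. The matrix of normals is within $D\le1/2$ of the identity, so $\|\Delta x_j+\lambda_j\|\le2D\|\Delta x_j\|$.

Let $s^j$ consist of the first $m-1$ slacks of $z_j$. If $s_i^j>0$, then $\lambda_{ji}=0$, and hence
$$\Lambda_i(\tilde\mu_j)\le D_j+|(\Delta x_j)_i|\le C(D_j+Dh_j).$$
Setting to zero the components of $\tilde\mu_j$ that are forbidden at $s^j$ therefore gives an admissible $\mu_j=(\alpha^j,\beta^j,\gamma^j)$ with
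$$\|\mu_j-\tilde\mu_j\|\le C(D_j+Dh_j).$$
Furthermore,
$$s_i^{j+1}-s_i^j=\Delta b_{ji}-\langle\Delta u_{ji},x_{j+1}\rangle-\langle u_{ji},\Delta x_j\rangle=(\Delta b_j-\Delta x_j)_i+O(D_j+Dh_j).$$
Thus $s^j,s^{j+1}$ is a $\delta(t_j)$-step with leaks $f^j:=\delta(t_j)\gamma^j$ and error $C(D_j+Dh_j)$. In the notation of Proposition 3.4,
$$E\le CD,\qquad|X_j-x_{jm}|\le CD. \tag{4.3}$$

Define $t_*\in(0,1)$ by $\delta(t_*)=c_0k^{-1/d}$, and let $j_*$ be the first index with $t_{j_*}\ge t_*$. Since $|x_{km}|\le J_k[z]$, Proposition 3.4 and (4.3) give $x_{jm}\le CJ_k[z]$ for all $j\ge j_*-1$. The function $\psi$ is decreasing, so
$$J_k[z]\ge\sum_{j=j_*-1}^{k-1}h_j\big(\psi(t_j)-x_{jm}\big)\ge\int_{t_*}^1\psi\,dt-CJ_k[z].$$
The integral is a positive constant times $(1-t_*)^{N+2}$, hence a positive constant times $k^{-(N+2)/(Nd)}$. This proves (i).

(ii) The class of arcs grows with $k$, so it suffices to consider large $k$. We may assume that $J[z]\le1/2$. Put
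$$R(t):=\operatorname{dist}(\dot z(t);Q(t)),\qquad D:=\int_0^1R\,dt\le J[z].$$
Choose a measurable $\tilde\mu(t)\in M$ attaining this distance, and set its forbidden components to zero. The computation in (i), with derivatives in place of differences, shows that the resulting admissible $\mu(t)$ satisfies
$$\|\dot s-\Psi(\mu,\delta\gamma)\|+|\dot x_m+\delta\gamma_d|\le C(R(t)+D)\quad\text{a.e.} \tag{4.4}$$

Partition $[0,1-2^{-k}]$ by the endpoints of the phases and by the points $1-2^{-i/N}$, $0\le i\le Nk$. This gives $K\le(N+1)k$ intervals $[t_j,t_{j+1}]$. On each of them $\delta$ varies by a factor of at most two.

Let $\mu_j$ and $f^j$ be the integrals of $\mu$ and $\delta\gamma$ over the $j$th interval. A slack that vanishes at an interior point of this interval vanishes on all of it. Hence $\mu_j$ is admissible at $s(t_j)$. By (4.4) we obtain $\delta(t_j)$-steps satisfying (4.3), with $x_{jm}:=x_m(t_j)$. Integrating (4.4) over $[t_K,1]$ also gives $|X_K|\le C(J[z]+2^{-k})$.

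Define $t_*$ by $\delta(t_*)=c_0((N+1)k)^{-1/d}$. For large $k$ we have $t_*<t_K$, and we choose $j_*$ as before. Proposition 3.4 gives $x_m(t_{j_*-1})\le C(J[z]+2^{-k})$. Since $\dot x_m\le R$ a.e., a bound of the same form holds for $x_m(t)$ whenever $t\ge t_*$. Therefore
$$J[z]\ge\int_{t_*}^1\psi\,dt-C\big(J[z]+2^{-k}\big),$$
and (ii) follows. △

Let $\theta_m$ be the supremum of the numbers $\theta$ with the following property: for every $n$, every problem with $m$ facets and every $\bar z$ satisfying (H1) and (H2), one has $|V_k-J[\bar z]|=O(k^{-\theta})$ for all sufficiently small $\rho$.

**Corollary 4.3 (worst-case order).** *The estimates* (1.4) *hold for large $m$. In particular, $m\theta_m\to1$ as $m\to\infty$.*

**Proof.** Theorem 2.3 gives $\theta_m\ge1/(m+2)$. Take the least $\nu$ with $\binom{\nu}{\lceil\nu/2\rceil}\ge m$. This binomial coefficient is at least $2^\nu/(\nu+1)$, so $\nu=O(\log m)$. For large $m$, Theorem 4.2 applies with $d=m-2\nu-1$ and gives $\theta_m\le1/d$. △

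The numerical upper bounds in Section 1 correspond to $(d,\nu)=(3,3)$ and $(81,9)$.

**Remark 4.4 (penalized problems and distance to minimizers).** The problems $(P_k)$ of [5] add localization constraints and a nonnegative penalty to (1.3). Theorem 4.2(i) therefore bounds their values from below as well, with $z_0$ fixed. Next, let $z^*$ be any global minimizer in our example. On the uniform mesh, the Lipschitz continuity of the costs gives
$$J_k[z]\le C\|\dot z-\dot z^*\|_{L^1}+C/k.$$
Hence, if $1/d<\theta<1$ and $k$ is large, every Euler process on this mesh lies at $W^{1,1}$ distance at least $ck^{-\theta}$ from the whole solution set.

**Remark 4.5 (differentiable and coercive costs).** Square $\varphi$ and each of the two terms of $\ell$ in (4.2). The new costs are convex and continuously differentiable in the state and velocity variables, and the running cost grows quadratically in the velocities. The arc $\bar z$ still has zero cost. By the Cauchy–Schwarz inequality, the new discrete cost is at least $J_k[z]^2/3\ge ck^{-2\theta}$. Thus no positive order independent of $m$ is available for such costs either.

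## 5 Concluding Remarks

Under (H1) and (H2), the discrete approximations of [5] admit an algebraic error estimate without the hypothesis $\bar x\in W^{2,\infty}$, but the best general order is only $(1+o(1))/m$. The minimizer constructed in Section 4 is Lipschitzian and does not satisfy that hypothesis. Its normals are orthonormal and the costs are convex, so neither degenerate constraints nor a relaxation gap causes the slow convergence. By Theorem 4.2(ii), every exact trajectory that is $\varepsilon$-optimal for this problem needs at least $c\varepsilon^{-1/\theta}$ phases, however it is computed.

Several questions remain open. We do not know whether the term $O(\log m)$ in (1.4) can be replaced by a constant. The example has $n=m$, and its running cost is not strongly convex in the velocities, so better orders may hold in a fixed state dimension or under strong convexity. Finally, Theorem 4.2(i) concerns the explicit scheme. It does not cover the implicit catching-up scheme, whose polygons need not be exact sweeping trajectories.
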